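# Polynomial certificates for minimizers of finite order in nonsmooth programs built from smooth and semialgebraic maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chaney's sufficiency theorem tests a point $x^*$ by pairing the generalized gradients at nearby points $x$ with $x-x^*$. We show that the test becomes necessary as well when $x-x^*$ is replaced by a polynomial vector field, provided that the objective is built from $C^\infty$ maps and locally Lipschitzian semialgebraic maps by composition and continuous selection. For such a function, $x^*$ is a minimizer with growth of finite order if and only if some polynomial field points away from $x^*$ and has inner product at least $|x-x^*|^N$, for some $N$, with every nearby generalized gradient. Constraints of the same type which admit a Hölder error bound are also covered. As an application, bisection extends to $n$ variables: if such a minimizer is interior to a given ball and is the only stationary point there, then $O(\log(1/\varepsilon))$ directions of generalized gradients suffice to reach a point within $\varepsilon$ of it. The polynomial field need not exist for subanalytic functions, or at isolated critical points which are not minimizers.

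*Key words and phrases.* Sufficiency conditions, generalized gradients, polynomial vector fields, nonsmooth constrained optimization.

## 1. Introduction

Let $f$ be locally Lipschitzian on an open set $W$ in $R^n$, let $S$ be closed, and fix $x^*$ in $S\cap W$. Our subject is the problem

$$\text{P:}\qquad \text{minimize } f(x) \text{ subject to } x\in S\cap W .$$

Chaney [6, Theorem 2.5] gave a general sufficient condition for $x^*$ to solve P locally. Its second-order part bounds from below the quotients

$$w\cdot(x-x^*)/|x-x^*|^2, \tag{1}$$

where $w$ is a generalized gradient at $x$ of a minorant $g$ of $f$. With $g=f$ the condition is not necessary, even for a $C^1$ semialgebraic function with quadratic growth (Example 2.13). One can take for $g$ the quadratic minorant itself, but checking $g\le f$ is then the original problem.

We shall keep $f$ and change the vector against which its generalized gradients are tested. Call $f$ *admissible* if it is a continuous selection of finitely many compositions of $C^\infty$ maps and locally Lipschitzian semialgebraic maps. This class contains all piecewise $C^\infty$ functions, the ordered eigenvalues of smooth symmetric matrix functions, and smooth losses of networks with piecewise linear activations. No convexity, subdifferential regularity or analyticity is assumed. In the unconstrained case we prove, for admissible $f$, that

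$$\liminf_{x\to x^*}\frac{2\{f(x)-f(x^*)\}}{|x-x^*|^2}\;=\;\sup_V\ \liminf_{x\to x^*}\ \min_{w\in\partial f(x)}\frac{w\cdot V(x)}{(x-x^*)\cdot V(x)}, \tag{2}$$

where $V$ runs over the polynomial vector fields for which the last denominator is positive at all $x\ne x^*$ near $x^*$. The choice $V(x)=x-x^*$ gives (1). A similar test characterizes growth of arbitrary finite order (Corollary 2.10), and §3 treats constraints.

The field has finitely many coefficients, and the test is linear in them. Thus a nonconvex problem gives rise to a convex feasibility problem in a finite-dimensional space. We exploit this in §4 to extend bisection to several variables.

All of these results follow from an approximate form of Euler's identity for homogeneous functions (Theorem 2.8). Its proof has two parts. For finitely many polynomials, we obtain a rational field by solving a least-squares problem. We then show, by extending a derivation of an ordered field, that a field which serves enough polynomials also serves a given admissible function. Approximation of a continuous field of ascent directions would not be enough: near an isolated critical point which is not a minimizer, there may be no polynomial field of ascent directions at all (Example 2.14).

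Necessary and sufficient second-order conditions are known in terms of difference quotients of function values [7, 22]. Conditions in terms of subgradients were obtained by Drusvyatskiy and Ioffe [14] for semialgebraic functions and by Chieu, Hien, Nghia and Tuan [9] for several other classes. They concern the small subgradients and second-order growth, and they do not produce a common ascent direction for all generalized gradients. Euler-type fields for analytic functions appear in the work of Palamodov [21], and the ratio of $x\cdot\nabla f(x)$ to $f(x)$ is central in [18]. Lipschitz stratifications have recently been applied to the subgradient method [10, 19]; the vector fields which they supply are only Lipschitzian. We know of no earlier theorem which provides a polynomial field at a nonsmooth minimizer.

We write $B(x,\delta)$ for a closed ball, $N(B,x)$ for the normal cone to a ball $B$ at $x$, and $\partial f$ for the Clarke subdifferential. Throughout, $r=|x-x^*|$.

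## 2. The main theorem and its corollaries

**2.1 Remark.** We shall use the following known facts. For (a)–(c), see [11, Chapter 2].

(a) The multifunction $\partial f$ is upper semicontinuous, with compact convex values. If $x$ minimizes $f$ over a ball $B$, then $0\in\partial f(x)+N(B,x)$.

(b) A *row Jacobian* of a locally Lipschitzian map $H$ at $y$ is a matrix whose $i$th row belongs to $\partial H_i(y)$ for each $i$. If $f=H_k\circ\cdots\circ H_1$ is real-valued, then $\partial f(x)$ lies in the convex hull of the products $J_k\cdots J_1$ of row Jacobians at the corresponding points.

(c) If $f$ is a continuous selection of locally Lipschitzian functions $f_1,\dots,f_s$, then $\partial f(x)$ lies in the convex hull of those $\partial f_i(x)$ for which $f_i(x)=f(x)$.

(d) If $h$ is locally Lipschitzian and semialgebraic, then $\partial h$ has a semialgebraic graph. Along every $C^1$ curve $y(\cdot)$, for almost all $t$, we have $(h\circ y)'(t)=w\cdot y'(t)$ for all $w\in\partial h(y(t))$. See [5] and [12, Theorem 5.8].

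(e) From real algebraic geometry [4] we use curve selection, Puiseux expansions, and transfer between real closed fields. We also use three further results.

- A continuous semialgebraic function which is positive on a punctured neighborhood of $x^*$ is at least $cr^q$ near $x^*$, for some $c,q>0$ (Łojasiewicz).
- A closed semialgebraic set is a finite union of sets defined by nonstrict polynomial inequalities.
- A real prime ideal is the ideal of its real zero set.

**2.2 Definition.** A map on an open set is *elementary* if it is $C^\infty$, or if it is locally Lipschitzian and semialgebraic. A function $f$ is *admissible at $x^*$* if, near $x^*$, it is a continuous selection of finitely many functions, each of which is a finite composition of elementary maps.

An elementary function of finitely many admissible functions is again admissible. In particular, the class is closed under sums and maxima.

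**2.3 Definition.** A vector field $V$ is *outward* if $(x-x^*)\cdot V(x)>0$ for all $x\ne x^*$ near $x^*$. The point $x^*$ is a *minimizer of finite order* of $f$ if $f(x)\ge f(x^*)+cr^q$ near $x^*$ for some $c>0$ and $q\ge1$.

The sufficiency half of our results needs no structure, and is proved by the method of [6].

**2.4 Proposition.** *Let $f$ be locally Lipschitzian and let $V$ be outward. If $w\cdot V(x)>0$ for all $x\neq x^*$ near $x^*$ and all $w\in\partial f(x)$, then $x^*$ is a strict local minimizer of $f$.*

*Proof.* Otherwise $f$ attains its minimum over a small ball $B(x^*,\delta)$ at some $x\ne x^*$. By 2.1(a), $w+c(x-x^*)=0$ for some $w\in\partial f(x)$ and $c\ge0$. The inner product with $V(x)$ gives a contradiction. ∎

**2.5 Definition.** For $0<r<1$, put $\ell_r(t)=t\log|t|/\log r$, with $\ell_r(0)=0$. Thus $\ell_r(t)=pt$ when $|t|=r^p$.

Let $\varepsilon>0$ and let $N$ be a positive integer. An *$(\varepsilon,N)$-Euler field* for $f_1,\dots,f_s$ is a quotient $U=V/Q$, where $V$ is a polynomial field and $Q$ is a polynomial positive off $x^*$, such that, for all $x\ne x^*$ near $x^*$,

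$$|U(x)-(x-x^*)|\le\varepsilon r, \tag{3}$$

$$\bigl|\,w\cdot U(x)-\ell_r\bigl(f_i(x)-f_i(x^*)\bigr)\bigr|\le\varepsilon|f_i(x)-f_i(x^*)|+r^N \tag{4}$$

for every $i$ and every $w\in\partial f_i(x)$.

**2.6 Lemma.** *Every finite set $\mathcal G$ of polynomials has an $(\varepsilon,N)$-Euler field, for all $\varepsilon$ and $N$.*

*Proof.* We may assume that $x^*=0$, that the members of $\mathcal G$ vanish at $0$, and that $\mathcal G$ contains the coordinate functions. Put $L=N+1$ and fix a large integer $m$. For $g\in\mathcal G$ and $x\ne0$ define

$$G_g=g^2+r^{2L},\qquad \pi_g=\frac1m\sum_{j=1}^{mL}\frac{r^{2j}}{r^{2j}+G_g^{\,m}} .$$

For small $r$, write $G_g=r^{2\lambda_g}$, so that $0\le\lambda_g\le L$. The $j$th summand is at least $1-r^2$ when $j\le m\lambda_g-1$, and at most $r^2$ when $j\ge m\lambda_g+1$. Hence

$$|\pi_g-\lambda_g|\le 3/m \quad\text{for small } r. \tag{5}$$

Let $U(x)$ minimize, over $u\in R^n$, the function

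$$E(x,u)=\sum_{g\in\mathcal G}\frac{\{u\cdot\nabla g(x)-\pi_g(x)g(x)\}^2}{G_g(x)} .$$

For $x\ne0$, this is a strictly convex quadratic in $u$. Its coefficients are rational in $x$, with denominators positive off $0$. By Cramer's rule, $U$ has the required form $V/Q$.

We claim that $E(x,U(x))\le16|\mathcal G|/m^2$ for small $r$. If not, there is a semialgebraic curve $x(t)$, with $|x(t)|=t$ for small $t>0$, along which this inequality fails. Put $u=tx'(t)$.

If $g$ vanishes along the curve, its term in $E(x(t),u)$ is zero. Otherwise $g(x(t))=ct^a(1+o(1))$ with $c\ne0$, and $u\cdot\nabla g=(a+o(1))g$. When $a>L$, the term tends to zero. When $a\le L$, we have $\lambda_g\to a$, and (5) shows that the term is at most $9/m^2+o(1)$. Thus $E(x(t),u)\le9|\mathcal G|/m^2+o(1)$, which contradicts the minimality of $U$.

The claim gives

$$|U\cdot\nabla g-\pi_g g|\le 4|\mathcal G|^{1/2}m^{-1}(|g|+r^L).$$

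If $|g|\ge r^L$, then $\lambda_g=\log|g|/\log r+o(1)$, so that $|\pi_gg-\ell_r(g)|\le4|g|/m$ for small $r$. If $|g|<r^L$, then $|\pi_gg|$ and $|\ell_r(g)|$ are both at most $Lr^L$, because $t\log(1/t)$ increases for small $t$. For large $m$ we obtain

$$|U\cdot\nabla g-\ell_r(g)|\le(\varepsilon/2)|g|+O(r^{N+1}),$$

which implies (4). Finally, $|\ell_r(x_i)-x_i|\le r/\log(1/r)$ for each coordinate $x_i$, so the same estimate implies (3). ∎

In the next lemma, $\mathbb F$ is a real closed field containing $R$, and $|\cdot|$ is the modulus on $\mathbb F(\sqrt{-1})$. We write $a=O(b)$ if $|a|\le C|b|$ for some *real* $C$. Results of this type belong to the theory of valued differential fields [3, Chapter 6]; we give a direct proof.

**2.7 Lemma.** *Let $K$ be a subfield of $\mathbb F$, and let $D:K\to\mathbb F$ be a derivation with $Da=O(a)$ for all $a\in K$. Then its unique extension to the algebraic closure of $K$ in $\mathbb F(\sqrt{-1})$ has the same property.*

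*Proof.* We use induction on the degree $d\ge2$ of $a$ over $K$. Let $P$ be the minimal polynomial of $a$, and let $b_1,\dots,b_{d-1}$ be the roots of $P'$. Let $b$ be a point nearest to $a$ among $0,b_1,\dots,b_{d-1}$, and put $e=a-b\ne0$.

Write $P(Y)=\sum_j c_j(Y-b)^j$. The elements $b$ and $c_j$ lie in $K(b)$ and so have degree less than $d$. Hence $Db=O(b)$ and $Dc_j=O(c_j)$. We have the polynomial identity

$$\sum_{j\ge1} jc_je^{j-1}T^{j-1}=P'(b+eT)=P'(a)\prod_l\Bigl\{1+(T-1)\frac{e}{a-b_l}\Bigr\},$$

and $|e|\le|a-b_l|$ for every $l$. Therefore $c_je^j=O(eP'(a))$ for $j\ge1$. The same holds for $j=0$, since $\sum c_je^j=0$. Applying $D$ to this last equation gives

$$P'(a)\,De=-\sum_j(Dc_j)e^j=O(eP'(a)).$$

Thus $De=O(e)$. Since $|e|\le|a|$ and $|b|\le2|a|$, we conclude that $Da=Db+De=O(a)$. ∎

**2.8 Theorem.** *Let $f_1,\dots,f_s$ be admissible at $x^*$. Then, for every $\varepsilon>0$ and every $N$, these functions have a common $(\varepsilon,N)$-Euler field.*

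*Proof.* Take $x^*=0$. Replace each $f_i$ by the compositions from which it is selected, discarding those whose value at $0$ is not $f_i(0)$. Condition (4) is convex in $w$. By 2.1(b) and (c), it therefore suffices to treat compositions of elementary maps, and to prove (4) when $w$ is a product of row Jacobians. Suppose that this cannot be done.

*Step 1. Passage to an ultrapower.* Consider the pairs $\alpha=(\mathcal G,m)$, where $\mathcal G$ is a finite set of real polynomials and $m\ge1/\varepsilon$ is an integer. They form a directed set. Let $U_\alpha$ be a $(1/m,m)$-Euler field for $\mathcal G$, as given by Lemma 2.6.

Since $U_\alpha$ satisfies (3), it violates (4) at points arbitrarily near $0$, for some $f_i$ and some product of row Jacobians. Choose such a point $x_\alpha$, with $0<|x_\alpha|\le1/m$, at which the defining inequalities of $U_\alpha$ hold.

Take an ultrafilter which contains all tails of the directed set, and let ${}^*R$ be the corresponding ultrapower of $R$. We obtain vectors $x=(x_\alpha)$ and $u=(U_\alpha(x_\alpha))$, one function $f=H_k\circ\cdots\circ H_1$ from our list, and a product $w=J_k\cdots J_1$. The number $r=|x|$ is a positive infinitesimal, and

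$$|w\cdot u-\ell_r(f(x)-f(0))|>\varepsilon|f(x)-f(0)|+r^N. \tag{6}$$

Call $a\in{}^*R$ *moderate* if $|a|\le r^{-j}$ for some ordinary positive integer $j$, and *negligible* if $|a|\le r^j$ for all such $j$. If $a$ is moderate and not negligible, let $v(a)$ be the real number infinitely close to $\log|a|/\log r$. Then $v(ab)=v(a)+v(b)$, and $v(a)=0$ if $a$ is finite and not infinitesimal.

A pair $(a,a')$ of moderate numbers is *balanced* if one of the following holds:

- both $a$ and $a'$ are negligible;
- $a$ is not negligible, and $a'/a-v(a)$ is infinitesimal.

This property is unaffected by negligible changes in $a$ and $a'$. Finally, call a pair of vectors $(y,y')$ an *Euler pair* if $y$ is within $O(r)$ of a real point $y^*$, the vector $y'$ is finite, and

$$(g(y),\ y'\cdot\nabla g(y))\ \text{ is balanced for every real polynomial } g.$$

We check that $(x,u)$ is an Euler pair. If $g(0)=0$, then

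$$|u\cdot\nabla g(x)-\ell_r(g(x))|\le|g(x)|/m+r^m$$

for every ordinary $m$, and this gives balance. If $g(0)\ne0$, then $v(g(x))=0$, and $u\cdot\nabla g(x)$ is infinitesimal because $u=O(r)$.

We shall prove the following assertion.

> If $(y,y')$ is an Euler pair, $H$ is elementary near $y^*$, and $J$ is a row Jacobian of $H$ at $y$, then $(H(y),Jy')$ is an Euler pair.

Since $H$ is Lipschitzian near $y^*$, only the balance condition needs proof.

*Step 2. Smooth maps.* Let $H$ be $C^\infty$, let $g$ be a polynomial, and put $\phi=g\circ H$. If $\phi_j$ is the Taylor polynomial of $\phi$ of degree $j$ at $y^*$, then

$$\phi(y)=\phi_j(y)+O(r^{j+1}),\qquad y'\cdot\nabla\phi(y)=y'\cdot\nabla\phi_j(y)+O(r^j).$$

If $\phi(y)$ is not negligible, choose $j$ so that $r^j/\phi(y)$ is infinitesimal. Balance for $\phi_j$ then gives balance for $\phi$.

If $\phi(y)$ is negligible, then $\phi_j(y)=O(r^{j+1})$, and balance gives $y'\cdot\nabla\phi_j(y)=O(r^{j+1})$. As $j$ is arbitrary, $y'\cdot\nabla\phi(y)$ is negligible.

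*Step 3. Semialgebraic maps.* Let $\mathbb F$ be the ring of moderate numbers modulo the ideal of negligible numbers. This is Robinson's asymptotic field [20], which is real closed and contains $R$. We denote classes by bars. The function $v$ is well defined on $\mathbb F\setminus\{0\}$.

By balance, $g(\bar y)=0$ implies $\bar y'\cdot\nabla g(\bar y)=0$. Hence

$$D(g(\bar y))=\bar y'\cdot\nabla g(\bar y)$$

defines a derivation from $R[\bar y]$ to $\mathbb F$. It extends uniquely to $K=R(\bar y)$, and then to the real closure $\tilde K$ of $K$ in $\mathbb F$. We claim that

$$Da/a-v(a)\ \text{ is infinitesimal for every nonzero } a\in\tilde K. \tag{7}$$

The left side is additive under products, so (7) holds on $K$. Lemma 2.7 then gives $Da=O(a)$ on $\tilde K$.

Now let $a\in\tilde K$ be nonzero. In a nontrivial equation $\sum c_ja^j=0$ over $K$, the largest term must be comparable, up to a real factor, with another term. Hence $a^p=b(1+e)$ for some integer $p\ge1$, some $b\in K$, and some infinitesimal $e\in\tilde K$. Since $De=O(e)$ and $pv(a)=v(b)$, the identity

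$$p\,Da/a=Db/b+De/(1+e)$$

proves (7).

Next, let $h$ be a component of $H$, let $z=h(y)$, and let $\eta$ be the corresponding row of $J$. We shall show that

$$\bar z\in\tilde K\quad\text{and}\quad D\bar z=\bar\eta\cdot\bar y'. \tag{8}$$

Let $\Gamma$ be the set of real triples $(y_0,h(y_0),\eta_0)$, where $y_0$ lies in a small closed ball about $y^*$ and $\eta_0\in\partial h(y_0)$. This set is compact and semialgebraic, so it is described by nonstrict polynomial inequalities. Such inequalities survive passage to $\mathbb F$. Hence $\xi=(\bar y,\bar z,\bar\eta)$ belongs to the extension $\Gamma(\mathbb F)$. In particular, $\bar z$ is the value at $\bar y$ of a semialgebraic function defined over $R$, and so lies in $\tilde K$.

Extend $D$ from $K(\bar z)$ to a derivation from $R(\xi)$ to $\mathbb F$; this is possible in characteristic zero. Let $\mathfrak p$ be the ideal of real polynomials which vanish at $\xi$. It is a real prime ideal, and hence is the ideal of an irreducible real variety $Z$.

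Let $\Gamma_0$ be the interior of $\Gamma\cap\operatorname{Reg}Z$ relative to the manifold $\operatorname{Reg}Z$ of nonsingular points. The set $(\Gamma\cap Z)\setminus\Gamma_0$ has dimension less than $\dim Z$, so some polynomial outside $\mathfrak p$ vanishes on it. It follows that $\xi\in\Gamma_0(\mathbb F)$.

By 2.1(d) and continuity, the form $dz-\eta\cdot dy$ vanishes along every smooth curve in $\Gamma_0$. Thus, at each point of $\Gamma_0$, it vanishes on every vector annihilated by the differentials of a fixed finite set of generators of $\mathfrak p$. This statement transfers to $\mathbb F$. The vector $D\xi$ is annihilated by those differentials, because $D$ is a derivation. This proves (8).

For every polynomial $g$, it follows from (8) that the class of $g(H(y))$ lies in $\tilde K$, and that its image under $D$ is the class of $(Jy')\cdot\nabla g(H(y))$. By (7), this pair is balanced. The assertion of Step 1 is proved.

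*Step 4. Conclusion.* Applying the assertion $k$ times, we find that $(f(x),w\cdot u)$ is an Euler pair. Hence $(a,w\cdot u)$ is balanced, where $a=f(x)-f(0)$. If $a$ is negligible, so are $w\cdot u$ and $\ell_r(a)$. Otherwise $w\cdot u-\ell_r(a)$ is an infinitesimal multiple of $a$. Both cases contradict (6). ∎

**2.9 Remark.** Fix $c>0$ and $q\ge1$, and let $U$ be a $(1/4,N)$-Euler field for $f$ with $N>q$. Since $f$ is Lipschitzian, $\log|f(x)-f(x^*)|/\log r\ge1-o(1)$. Hence (4) gives, for small $r$,

$$w\cdot U(x)\ge\tfrac12\{f(x)-f(x^*)\}\quad\text{whenever } f(x)-f(x^*)\ge cr^q \text{ and } w\in\partial f(x). \tag{9}$$

By (3), the numerator $V$ of $U$ is outward. By 2.1(e), its denominator $Q$ is bounded below by a power of $r$.

**2.10 Corollary.** *Let $f$ be admissible at $x^*$. The following are equivalent.*

(a) *The point $x^*$ is a minimizer of finite order of $f$.*

(b) *There are an outward polynomial field $V$ and an integer $N\ge1$ such that $w\cdot V(x)\ge r^N$ for all $x\neq x^*$ near $x^*$ and all $w\in\partial f(x)$.*

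*If $f$ is semialgebraic near $x^*$, both conditions hold exactly when $x^*$ is a strict local minimizer.*

*Proof.* Theorem 2.8 and Remark 2.9 show that (a) implies (b). If (b) holds, then Proposition 2.4 applies to $f-r^{N+2}$, because $V\cdot\nabla r^{N+2}=O(r^{N+1})$. This gives (a). The last statement follows from 2.1(e). ∎

**2.11 Corollary.** *Formula (2) holds for every $f$ which is admissible at $x^*$. For an arbitrary locally Lipschitzian $f$, its left side is at least its right side.*

*Proof.* For real $m$, put $F=f-(m/2)r^2$, so that $\partial F(x)=\partial f(x)-m(x-x^*)$.

If $m$ is less than the right side of (2), Proposition 2.4 applies to $F$. Hence the left side is at least $m$.

If $m$ is less than the left side and $f$ is admissible, then $x^*$ is a minimizer of order two of $F$. Corollary 2.10 supplies an outward polynomial field with $w\cdot V>m(x-x^*)\cdot V$ for all $w\in\partial f(x)$ and all $x\ne x^*$ near $x^*$. Hence the right side is at least $m$. ∎

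**2.12 Remarks.** Formula (2) also holds for continuous selections of finitely many $C^2$ functions. Indeed, suppose that $F$, as above, is selected from $C^2$ functions $F_i$ with $F_i(x^*)=F(x^*)$, and that $F-F(x^*)\ge cr^2$. Apply (9) to the second-order Taylor polynomials of the $F_i$. Wherever $F_i=F$, we obtain $\nabla F_i\cdot U\ge(c/4-o(1))r^2$, and 2.1(c) completes the argument.

At a minimizer of order $q$ of an admissible function, (3) and (9) also give $|w|\ge c'r^{q-1}$ for all nearby generalized gradients, with $c'>0$. For $q=2$, this extends to admissible functions the implication from quadratic growth to strong metric subregularity proved in [14] for semialgebraic functions.

**2.13 Example.** On $R^2$, with $x^*=0$, put $u=y-|x|^{5/4}$ and $f=|u|^{5/4}+x^2+y^2$. This function is $C^1$ and semialgebraic, and $f\ge r^2$. Along the curve $y=\frac98x^{5/4}$, $x>0$, we have

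$$(x,y)\cdot\nabla f=2r^2-\tfrac54u^{5/4},$$

so the quotient (1) tends to $-\infty$. Since $\nabla f\to0$, hypothesis (b) of [6, Theorem 2.5] fails with $g=f$ for every choice of the cones in that theorem. The field $V=(4x,5y)$ gives

$$V\cdot\nabla f=\tfrac{25}{4}|u|^{5/4}+2\,(x,y)\cdot V,$$

and attains the supremum in (2).

**2.14 Example.** Polynomial ascent fields depend on minimality, and not merely on the absence of nearby critical points. Write $t^-=\max(-t,0)$, and put

$$f(x,y)=y+2\min(x^-,y^-)+\tfrac12\max\{0,(x^-)^2-|y|\}.$$

Near the origin, the gradient is $(0,1)$ for $x>0$. For $x<0$ it is, successively,

$$(0,1),\quad (x,\tfrac12),\quad (x,-\tfrac12),\quad (0,-1),\quad (-2,1)$$

as $y$ decreases through $x^2$, $0$, $-x^2$ and $x$. No segment joining the gradients of two adjacent regions contains $0$. Hence no point near the origin, other than the origin itself, is critical.

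Suppose that a polynomial field $V=(V_1,V_2)$ satisfies $w\cdot V>0$ for all generalized gradients at such points. For small $t>0$, the polynomial $V_2$ is then negative at $(-t,-t^{\sqrt2})$ and positive at the other three points $(\pm t,\pm t^{\sqrt2})$. But a single monomial of $V_2$ dominates at all four points, since $\sqrt2$ is irrational. The product of the four values is therefore positive, a contradiction. (This sign argument is the standard obstruction given by a four-element fan [2].)

**2.15 Example.** The word "semialgebraic" in Definition 2.2 cannot be replaced by "subanalytic". Put $\varphi(u)=e^u+e^{\sqrt2u}$ and $\psi(u)=e^{\sqrt3u}$. The functions $u,\varphi,\varphi',\psi$ are algebraically independent. For $x>0$, let

$$\Sigma(x,y)=x^2\varphi(u)+x^3\psi(u),$$

where $u$ is the point of $[-1,1]$ nearest to $y/x$. For $x\le0$, let $\Sigma=0$. The function $f=|z-\Sigma|+r^4$ on $R^3$ is locally Lipschitzian and subanalytic, and the origin is a minimizer of order four.

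Suppose that a polynomial field $V$, regarded as a derivation, has positive inner product with every generalized gradient on a punctured neighborhood of the origin. On the surface $z=\Sigma$, $|y|<x$, we then have $|V(z-\Sigma)|<V(r^4)$. In the coordinates $x$, $u=y/x$, $\zeta=z/x^2$, write

$$Vx=x^{k+1}a,\qquad Vu=x^kb,\qquad V\zeta=x^kc.$$

Here $a,b,c$ are polynomials in $x,u,\zeta$, and the integer $k$ is chosen so that their restrictions $a_0,b_0,c_0$ to $x=0$ are not all zero. On the surface we have $\zeta=\varphi+x\psi$ and $V(r^4)=O(x^{k+4})$, while

$$V(z-\Sigma)=x^{k+2}\{c-(\varphi'+x\psi')b-x\psi a\}.$$

The expression in braces must therefore be $O(x^2)$.

Its value at $x=0$ is $c_0(u,\varphi)-\varphi'b_0(u,\varphi)$, so $b_0=c_0=0$. Its coefficient of $x$ is then $c_1(u,\varphi)-\varphi'b_1(u,\varphi)-\psi a_0(u,\varphi)$, for certain polynomials $b_1$ and $c_1$. Thus $a_0=0$ as well, a contradiction.

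## 3. Problems with a finite number of constraints

**3.1 Remarks.** Suppose now that $S\cap W$ consists of the points of $W$ which lie in a closed set $S_2$ and satisfy finitely many constraints $g_i\le0$ and $g_j=0$. All constraint functions are locally Lipschitzian on $W$.

Let $\phi_1,\dots,\phi_s$ list the functions $g_i$, $\pm g_j$ and $\operatorname{dist}(\cdot,S_2)$. Fix $m^*\ge0$ and put

$$\phi_0=f-f(x^*)-(m^*/2)r^2,\qquad G=\max_{k\ge1}\phi_k,\qquad M=\max(\phi_0,G).$$

Then $G\ge0$, the zeros of $G$ are the feasible points, and $M(x^*)=0$. The function $M$ is a variant of the one in [6, 3.4].

We call an outward field $V$ a *certificate for P with modulus $m^*$* if, for all $x\ne x^*$ near $x^*$,

$$w\cdot V(x)>0\quad\text{whenever } \phi_k(x)=M(x) \text{ and } w\in\partial\phi_k(x). \tag{10}$$

This condition involves the generalized gradients of the separate data and contains no multipliers. Like the conditions of [6], it is imposed at infeasible points as well as at feasible ones.

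**3.2 Theorem.** (a) *If a certificate with modulus $m^*$ exists, then*

$$f(x)>f(x^*)+(m^*/2)r^2\quad\text{for all feasible } x\ne x^* \text{ near } x^*. \tag{11}$$

(b) *Suppose that $f$ and the constraint functions are admissible at $x^*$, and that $S_2$ is semialgebraic. Suppose also that there are $C,c,\theta>0$ and $q\ge1$ such that, near $x^*$,*

(i) $\operatorname{dist}(x,S)\le CG(x)^\theta$;

(ii) $\phi_0(x)\ge cr^q$ *for all $x$ in $S$.*

*Then a polynomial certificate with modulus $m^*$ exists.*

(c) *If all of the data are semialgebraic, then a polynomial certificate with modulus $m^*$ exists if and only if (11) holds. No constraint qualification is required.*

*Proof.* By (10) and 2.1(c), Proposition 2.4 applies to $M$. Thus $M>0$ on a punctured neighborhood of $x^*$. Since $G=0$ on $S$, this proves (a).

For (b) and (c), it suffices to show that $x^*$ is a minimizer of finite order of $M$. Indeed, Theorem 2.8 provides a common Euler field for those $\phi_k$ which vanish at $x^*$; the others do not attain the maximum near $x^*$. By (9), the numerator of this field satisfies (10).

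In case (c), condition (11) makes the semialgebraic function $M$ positive on a punctured neighborhood of $x^*$, and 2.1(e) applies.

In case (b), let $z$ be a point of $S$ nearest to $x$, and let $L$ be a Lipschitz constant for $\phi_0$ near $x^*$. If $|x-z|\le r^{q+1}$, then for small $r$ we have

$$\phi_0(x)\ge c(r/2)^q-Lr^{q+1}\ge (c/2)(r/2)^q .$$

Otherwise (i) gives $G(x)\ge(r^{q+1}/C)^{1/\theta}$. In both cases $M(x)$ is bounded below by a constant multiple of a fixed power of $r$. ∎

**3.3 Remark.** Hypothesis (i) holds automatically when the constraint functions are real analytic or semialgebraic, by the Łojasiewicz inequality. Hypothesis (ii) holds with $q=2$ whenever $f\ge f(x^*)+(m/2)r^2$ on $S$ near $x^*$ for some $m>m^*$. For the data of (b) satisfying (i), a positive modulus of quadratic growth is therefore the supremum of the moduli of polynomial certificates.

## 4. Bisection in several variables

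**4.1 Remarks.** On an interval, the sign of a derivative tells us which half contains the minimizer of a unimodal function. In several variables, a generalized gradient of a nonconvex function need not exclude any half-space. By Corollary 2.10, however, it does exclude a half-space of polynomial fields.

The device of querying at a fixed point of a trial transformation is taken from the theory of regret minimization [16]. Cutting planes were applied in [1] to problems in which the field $x-x^*$ itself works. Fast local rates for nonsmooth black-box methods have been proved under sharp growth [8], under quadratic growth with an active manifold [13], and with oracles of higher order [15]. We need none of these assumptions. In exchange, we count only oracle calls: we give no bound on the degree of the field or on the arithmetic cost of a step.

Let $B=B(c,\rho)$ be a given ball in $W$. At a point $y$, the oracle returns a positive multiple of some member of $\partial f(y)$. Let $\mathcal V_d$ be the space of polynomial fields of degree at most $d$, with the Euclidean norm of the coefficients.

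The *procedure of degree $d$* starts with the unit ball $K_0$ of $\mathcal V_d$ and repeats the following steps.

1. Let $V_k$ be the centroid of $K_k$. Choose $y_k\in B$ with $-V_k(y_k)\in N(B,y_k)$. Such a point exists by Brouwer's theorem, applied to the map which sends $y$ to the projection of $y-V_k(y)$ on $B$.
2. If $y_k$ is interior to $B$, let $a_k$ be the reply of the oracle at $y_k$, and stop if $a_k=0$. Otherwise put $a_k=y_k-c$. In either case $a_k\cdot V_k(y_k)\le0$.
3. Put $K_{k+1}=\{V\in K_k:\ a_k\cdot V(y_k)\ge a_k\cdot V_k(y_k)\}$.

The *combined procedure* devotes its step number $2^d(2k+1)$ to step $k$ of the procedure of degree $d$. It needs no information about $f$ beyond the oracle.

**4.2 Theorem.** *Let $f$ be locally Lipschitzian on $W$ and admissible at an interior point $x^*$ of $B$. Suppose that $x^*$ is a minimizer of finite order, and that it is the only point $x$ of $B$ with $0\in\partial f(x)+N(B,x)$. Then there is a constant $C$, depending on $f$ and $B$, such that for $0<\varepsilon<1/2$ the combined procedure generates a point within $\varepsilon$ of $x^*$ in at most $C\log(1/\varepsilon)$ steps.*

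*Proof.* Put $A(x)=\partial f(x)$ at interior points of $B$. At boundary points, let $A(x)$ be the convex hull of $\partial f(x)$ and $x-c$. The multifunction $A$ is upper semicontinuous, with compact convex values, and $0\notin A(x)$ for $x\ne x^*$. We first construct a polynomial field $V^*$ and a number $\gamma>0$ such that

$$a\cdot V^*(x)\ge\gamma|a|\,r^N\qquad(x\in B,\ x\ne x^*,\ a\in A(x)). \tag{12}$$

Choose $V'$ and $N$ as in Corollary 2.10(b), valid on a punctured ball about $x^*$ of radius $2\delta$ whose closure is interior to $B$. By separation, a partition of unity, and the Weierstrass theorem, there is a polynomial field $V''$ with $a\cdot V''(x)\ge1$ whenever $x\in B$, $r\ge\delta/2$ and $a\in A(x)$. Put

$$V^*=V'+(r/\delta)^{2j}V'',$$

where $j$ is a large integer. There are three regions to consider.

- For $r\le\delta/2$, the second term changes $a\cdot V^*$ by at most $r^N/2$.
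- For $\delta/2\le r\le2\delta$, both terms contribute positively.
- For $r\ge2\delta$, the second term contributes at least $4^j$ and dominates the first.

Since $A$ is bounded, (12) follows. We rescale $V^*$ to have norm $1/2$.

Let $d$ be the degree of $V^*$ and let $\nu=\dim\mathcal V_d$. If the procedure of degree $d$ stops, it has found $x^*$. Suppose that its first $k$ points all lie farther than $\varepsilon$ from $x^*$.

By (12), there is $\gamma'\in(0,1/2)$, independent of $\varepsilon$, such that every $V$ within $\gamma'\varepsilon^N$ of $V^*$ satisfies $a_i\cdot V(y_i)>0$ for $i<k$. Since $a_i\cdot V_i(y_i)\le0$, all such $V$ belong to $K_k$.

A cut through the centroid of a convex body retains at most the fraction $1-1/e$ of its volume [17]. Hence

$$(\gamma'\varepsilon^N)^\nu\le(1-1/e)^k ,$$

and so $k=O(\log(1/\varepsilon))$. The combined procedure multiplies this count by a factor which depends only on $d$. ∎

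**4.3 Remarks.** Every minimizer of finite order of an admissible function satisfies the hypotheses of Theorem 4.2 on all sufficiently small balls $B(c,\rho)$ with $|x^*-c|\le\rho/2$. Indeed, the field $U$ of Remark 2.9 has $w\cdot U>0$ off $x^*$, and (3) gives $(x-c)\cdot U(x)\ge\rho^2/8$ on the boundary.

If function values are also available, the best of the generated points has value within $L\varepsilon$ of $f(x^*)$, where $L$ is a Lipschitz constant for $f$ on $B$.

With directions alone, the order $\log(1/\varepsilon)$ cannot be improved in the worst case. For the functions $|x-x^*|$ on an interval, each call reveals only a sign.
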